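# Asymptotic dependence and joint tails of the full spatiotemporal mixture model for exceedances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Hector, Reich and Majumder (2026) model extreme streamflow by a convex combination of three Brown–Resnick processes and an inverted Brown–Resnick process. They classify pairwise asymptotic dependence for a simplified version with distinct weights, and leave the full model open. We classify the full model for all weights, conditioning on exceedances at any finite set of points, and give the limiting $\chi$-coefficient. The largest weight decides the class only for pairs: a model in which every pair is asymptotically independent can become asymptotically dependent once enough exceedances have occurred. We also show that the probability of exceeding $y$ throughout a space-time grid is asymptotic to $Cy^{\kappa}e^{-\Lambda y}$. Here $\Lambda$ is the value of a convex program, $2\kappa$ is an integer determined by its solutions, and $C$ is an explicit integral.

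## 1 Introduction

The damage done by a flood depends on how far it spreads and how long it lasts. A model for extreme streamflow must therefore assign probabilities to exceedances at many stations and on many days. It should also say whether an event that is already under way will reach one more station or last one more day.

Max-stable processes are either asymptotically dependent or exactly independent, while their inverted versions are asymptotically independent (Wadsworth and Tawn, 2012). Mixtures let the data choose the class. Huser and Wadsworth (2019) add one shared exponential variable to an asymptotically independent process, and Engelke et al. (2019) give a general bivariate theory for constructions with a shared scalar. Majumder et al. (2024) replace the scalar by a Brown–Resnick process, which they mix with a Gaussian process. The bivariate tail of that mixture is studied by Shi et al. (2026).

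In space and time, Dell'Oro and Gaetan (2025) find the pairwise dependence class of two-component mixtures in which one component is constant in space, including the case of equal weights. Li et al. (2026) use four components, one for each combination of spatial and temporal dependence. Their Theorem 1 shows that the largest weight determines the class of a pair. It assumes that the weights are distinct and that each component is constant or independent in each direction. For the model that they fit, their evidence comes from simulation, and they list the theory as future work.

Rates of joint tail decay are often values of optimization problems. Janßen and Drees (2018) obtain a linear program for power products of independent regularly varying variables, with exact asymptotics when its solution is unique and non-degenerate. Nolde and Wadsworth (2022) and Lee and Wadsworth (2026) compute logarithmic rates for additive mixtures by minimizing over the contribution of the shared variable. We take the idea of a least-cost allocation from these papers. Their results do not cover the four-component model, whose factors are dependent vectors on overlapping sets of points and whose inverted component contributes a nonlinear cost.

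**Our contributions:** Theorem 1 extends the theorem of Li et al. (2026) to the full model, to tied and zero weights, and to conditioning on any finite number of exceedances. It also gives the value of $\chi$. Theorem 2 finds the exponential rate and the polynomial order of every finite joint exceedance probability. It gives an exact asymptotic equivalent for all weights on pairs and grids, and for almost all weights on any finite set. From it we obtain the exact decay rate of $\chi_\tau$ for every pair (Corollary 1) and a dependence criterion for a target point in arbitrary position (Theorem 3).

Section 2 recalls the dependence measures and processes that we need. Section 3 states the results, Section 4 applies them to the fitted streamflow model, and Section 5 describes their limits. Proofs are in the Appendices.

## 2 Background

### 2.1 $\chi$-coefficient

We write $i,j$ for space-time points $(s,t)$. Let $X$ have identical continuous margins with unbounded upper tail. For a nonempty finite set $D$ and $j\notin D$, put
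$$
p_D(y)=P\{X(i)>y\text{ for all }i\in D\},\qquad \chi(j\mid D)=\lim_{y\to\infty}\frac{p_{D\cup\{j\}}(y)}{p_D(y)}.
$$
For $D=\{i\}$ this is the usual $\chi$-coefficient, and the pair is asymptotically dependent if it is positive. In that case the ratio evaluated at the marginal $\tau$ quantile is denoted $\chi_\tau$. If $\chi_\tau$ equals $(1-\tau)^{1/\eta-1}$ times a slowly varying function, then $\eta$ is the coefficient of tail dependence of Ledford and Tawn (1996).

### 2.2 Max-stable and inverted max-stable processes

Let $\epsilon$ be a centered Gaussian process with $\operatorname{Var}\{\epsilon(i)-\epsilon(j)\}=2\gamma(i,j)$, and define the spectral process $V(i)=\exp\{\epsilon(i)-\operatorname{Var}\epsilon(i)/2\}$. Take independent copies $V^{(n)}$ and an independent unit-rate Poisson process $(\Gamma_n)$. The Brown–Resnick process $Z=\max_nV^{(n)}/\Gamma_n$ has a law that depends only on the semivariogram $\gamma$ (Kabluchko et al., 2009).

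Its version with standard exponential margins is $\varphi(Z)$, where $\varphi(z)=-\log(1-e^{-1/z})$. The inverted process $W=1/Z$ also has standard exponential margins, and for $w\in\mathbb R^D$,
$$
P\{W(i)>w_i,\ i\in D\}=e^{-\ell_D(w)},\qquad \ell_D(w)=E\max_{i\in D}w_i^+V(i). \tag{1}
$$
The extremal coefficient $\ell_D(\mathbf 1)\in[1,|D|]$ measures the effective number of independent points in $D$. For a pair it equals $\vartheta=2\Phi\{\sqrt{\gamma(i,j)/2}\}$, where $\Phi$ is the standard normal distribution function.

## 3 Spatiotemporal mixture model

### 3.1 Tail model

The full model of Li et al. (2026) is
$$
X(s,t)=\sum_{k=1}^4\lambda_kR_k(s,t),\qquad \lambda_k\ge0,\quad \sum_k\lambda_k=1. \tag{2}
$$
The four components are independent and have standard exponential margins.

- $R_1$ is a Brown–Resnick process in space and time.
- The $R_2(\cdot,t)$ are spatial Brown–Resnick processes, independent over $t$.
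- The $R_3(s,\cdot)$ are temporal Brown–Resnick processes, independent over $s$.
- $R_4$ is an inverted Brown–Resnick process with semivariogram $\gamma_4=(\|s-s'\|/\rho_S)^\alpha+(|t-t'|/\rho_T)^\alpha$.

We allow any $0<\alpha<2$, whereas Li et al. fix $\alpha=1$. The semivariograms of the first three components are arbitrary. We write $V_k$ for their spectral processes, and from now on $\ell_D$ and $\vartheta$ refer to $R_4$.

Each of the first three components splits a finite set $D$ into independent *blocks*. Component 1 has the single block $D$, component 2 has one block for each time, and component 3 has one for each site. Blocks of different components are counted separately even when they coincide as sets, and blocks of zero weight are dropped. Let $\lambda_b$ be the weight of block $b$, let $c_b=1/\lambda_b$, and let $A_{ib}=1\{i\in b\}$.

Heuristically, raising block $b$ by $r_by$ has probability about $e^{-c_br_by}$, and $R_4$ must supply whatever is still missing. This suggests the convex program
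$$
\Lambda_D=\min_{r\ge0}\Psi_D(r),\qquad \Psi_D(r)=c\cdot r+g_D(\mathbf 1-Ar),\qquad g_D=\ell_D/\lambda_4. \tag{3}
$$
If $\lambda_4=0$, we set $g_D(w)=0$ for $w\le0$ and $g_D(w)=\infty$ otherwise. We also use $1/0=\infty$. The set $M_D$ of minimizers is nonempty, compact and convex.

### 3.2 Asymptotic tail dependence

We consider three positions of the target point $j$ relative to $D$, each with a set $I$ of components shared by all the points:

(a) all points of $D\cup\{j\}$ have the same time, and $I=\{1,2\}$;

(b) all points of $D\cup\{j\}$ have the same site, and $I=\{1,3\}$;

(c) $j$ shares neither its site nor its time with any point of $D$, and $I=\{1\}$.

Put $\lambda_I=\max_{k\in I}\lambda_k$ and $J=\{k\in I:\lambda_k=\lambda_I\}$. Let $\Lambda_D^-\in(0,\infty]$ be the value of (3) when the weights indexed by $I$ are set to zero and the others are left unchanged.

**Theorem 1.** *Consider model (2) with any weights, a nonempty finite set $D$, and $j\notin D$ in position (a), (b) or (c). Then $\chi(j\mid D)$ exists, and*
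$$
\chi(j\mid D)>0\quad\text{if and only if}\quad \Lambda_D^->1/\lambda_I .
$$
*When it is positive, $\chi(j\mid D)=\mu_{D\cup\{j\}}/\mu_D$, where*
$$
\mu_G=E\min_{i\in G}\Big[\prod_{k\in J}V_k(i)\prod_{k\notin J}e^{\lambda_kR_k(i)/\lambda_I}\Big]\in(0,\infty).
$$

For $D=\{i\}$ we have $\Lambda_D^-=1/\max_{k\notin I}\lambda_k$. A pair is therefore asymptotically dependent exactly when
$$
\max_{k\in I}\lambda_k>\max_{k\notin I}\lambda_k,
$$
and then $\mu_D=\prod_{k\notin J}(1-\lambda_k/\lambda_I)^{-1}$. With distinct weights this proves all three statements of Li et al. (2026, Theorem 1) for the full model. That special case is also accessible by arguments in the style of Breiman (1965).

For larger $D$, the ordering of the weights no longer decides the class. Suppose that $\lambda_4$ is the largest weight, so that every pair is asymptotically independent. In positions (a) and (b), the blocks of the component outside $I$ are single points. Using them never lowers the cost, because $\ell_D$ is 1-Lipschitz in each coordinate. Hence $\Lambda_D^-=\ell_D(\mathbf 1)/\lambda_4$, and
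$$
\chi(j\mid D)>0\quad\text{if and only if}\quad \ell_D(\mathbf 1)>\lambda_4/\lambda_I. \tag{4}
$$
Asymptotic dependence thus appears once the effective number of exceedances passes a sharp threshold. For a scalar shared variable, the same competition between two exponents underlies the formula for $\eta$ in Huser and Wadsworth (2019).

### 3.3 Joint exceedance probabilities

Theorem 1 rests on the asymptotics of $p_D$. We define an exponent $\kappa_D$ in two cases.

*Case 1: every $r\in M_D$ satisfies $Ar\ge\mathbf 1$.* Put $\kappa_D=\dim M_D$.

*Case 2: for some $r^*\in M_D$, the residual $w^*=\mathbf 1-Ar^*$ has a positive coordinate.* Let $F=\{i:w_i^*>0\}$ and $\theta=\nabla g_D(w^*)$. Call a block *saturated* if $\sum_{i\in b}\theta_i=c_b$, and let $n$ be the number of saturated blocks. Put
$$
\kappa_D=(n+\dim M_F)/2,
$$
where $M_F$ is the solution set of (3) for the subset $F$.

**Theorem 2.** *Under model (2), for all weights and every nonempty finite $D$,*
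$$
p_D(y)=y^{\kappa_D+o(1)}e^{-\Lambda_Dy},\qquad y\to\infty, \tag{5}
$$
*and the limit $C_D=\lim_{y\to\infty}y^{-\kappa_D}e^{\Lambda_Dy}p_D(y)$ exists and is finite. In Case 1 it is positive and given by (10). In Case 2 it is positive if and only if $\dim M_D=\dim M_F$, and it is then given by (14). In particular, $C_D>0$ in each of the following situations:*

*(i) for all weights, if $D$ is a grid $\mathcal S\times\mathcal T$, or a union of grids no two of which share a site or a time;*

*(ii) for Lebesgue-almost all weights, if $D$ is any finite set.*

Every pair falls under (i), and the program can then be solved by hand. Let $I$ be as in Section 3.2, and set $d_k=1$ for $k\in I$, $d_k=2$ for $k\in\{2,3\}\setminus I$, and $d_4=\vartheta$. Let $\mathcal K$ be the set of indices that maximize $\lambda_k/d_k$. Suppose that $n_1$ of them lie in $I$ and $n_2$ lie in $\{2,3\}\setminus I$. Finally, let $q$ be the number of weights equal to $\lambda_{\max}=\max_k\lambda_k$.

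**Corollary 1.** *For every pair of distinct points and all weights, there is $C\in(0,\infty)$ such that, as $\tau\to1$,*
$$
\chi_\tau\sim C(1-\tau)^{1/\eta-1}\{-\log(1-\tau)\}^{\kappa-(q-1)/\eta},\qquad \eta=\frac{\max_k\lambda_k/d_k}{\lambda_{\max}},
$$
*where $\kappa$ is given by the following table.*

| | $n_2=0$ | $n_2\ge1$ |
|---|---|---|
| $4\notin\mathcal K$ | $n_1-1$ | $n_1+2n_2-2$ |
| $4\in\mathcal K$ | $n_1$ | $n_1+2n_2-1/2$ |

With four equal weights, for example, $\chi_\tau$ is of order $|\log(1-\tau)|^{-2}$ for spatial and temporal pairs. It is of order $|\log(1-\tau)|^{-3}$ for pairs separated in both space and time.

The last result allows any position of $j$. For $r\in M_D$, let $a_j(r)$ be the sum of $r_b$ over those blocks of $D$ that $j$ would join.

**Theorem 3.** *Suppose that $C_D>0$, and let $j\notin D$. Then $\chi(j\mid D)$ exists. It is positive if and only if $\{r\in M_D:a_j(r)\ge1\}$ is nonempty and has the same dimension as $M_D$. If $a_j>1$ throughout $M_D$, then $\chi(j\mid D)=1$.*

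For instance, take $\lambda=(0.1,0.4,0.4,0.1)$ and $j=(s,t)$. Let $D$ consist of two other times at site $s$ and two other sites at time $t$. The unique minimizer puts $r_b=1$ on the block of site $s$ and on the block of time $t$, so $a_j=2$. Thus $\chi(j\mid D)=1$, although every pair is asymptotically independent.

## 4 Consequences for extreme streamflow

Li et al. (2026) estimate $\lambda=(0.134,0.063,0.268,0.534)$ and conclude that streamflow is asymptotically independent in space and time. Theorem 1 confirms this for pairs under the fitted model. Corollary 1 gives $\eta=1/\vartheta$ for different stations, and $\eta\approx\max(1/\vartheta,0.502)$ for two days at one station.

The conclusion does not extend to long or widespread events. By (4), exceedances on a set of days $D$ at one station extend to any further day with positive limiting probability exactly when $\ell_D(\mathbf 1)>\lambda_4/\lambda_3\approx1.99$. For a set of stations on one day, the threshold is $\lambda_4/\lambda_1\approx3.99$.

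The temporal threshold is reached within one season. Scale the season to unit length, take $\gamma_4$ as in Section 3.1 with $\alpha=1$ and their estimate $\rho_T=0.244$, and consider the times $0$, $1/2$ and $1$. Then $\ell_D(\mathbf 1)\ge\vartheta_{12}+\vartheta_{23}+\vartheta_{13}-3\approx2.22$. These are properties of the fitted model, and we have not reanalyzed the data.

## 5 Discussion

The rule that the largest weight determines the dependence class is correct for pairs in the full mixture model. For larger events it is replaced by a comparison of costs in (3), in which a small weight on a shared component can prevail. Extrapolations for long or widespread floods may therefore be sensitive to weights that have little effect on pairwise tails.

Some cases remain open. For irregular sets $D$ there may be a null set of weights at which $C_D=0$. There, (5) leaves a factor $y^{o(1)}$ undetermined and Theorem 3 does not apply, although Theorem 1 still does. We exclude $\alpha=2$, where the geometric argument in Lemma 2 fails. We also give no error bounds at finite thresholds.

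## References

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* 10.

Burke, J. V. and Ferris, M. C. (1993). Weak sharp minima in mathematical programming. *SIAM J. Control Optim.* 31.

Dell'Oro, L. and Gaetan, C. (2025). Flexible space-time models for extreme data. *Spatial Statistics*. arXiv:2411.19184.

Dombry, C. and Éyi-Minko, F. (2013). Regular conditional distributions of continuous max-infinitely divisible random fields. *Electron. J. Probab.* 18.

Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. *Extremes* 22.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

Huser, R. and Wadsworth, J. L. (2019). Modeling spatial processes with unknown extremal dependence class. *J. Amer. Statist. Assoc.* 114.

Janßen, A. and Drees, H. (2018). Joint exceedances of random products. *Ann. Inst. H. Poincaré Probab. Statist.* 54. arXiv:1505.03325.

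Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37.

Kitagawa, J., Mérigot, Q. and Thibert, B. (2019). Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.* 21.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* 83.

Lee, J. and Wadsworth, J. (2026). Geometric criteria for identifying extremal dependence and flexible modeling via additive mixtures. arXiv:2512.24392.

Li, R., Hector, E. C., Reich, B. J. and Majumder, R. (2026). A new mixture model for spatiotemporal exceedances with flexible tail dependence. arXiv:2602.13158.

Majumder, R., Reich, B. J. and Shaby, B. A. (2024). Modeling extremal streamflow using deep learning approximations and a flexible spatial process. *Ann. Appl. Stat.* 18.

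Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. *Adv. Appl. Probab.* 54.

Schoenberg, I. J. (1937). On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. *Ann. Math.* 38.

Shi, M., Zhang, L. and Shaby, B. A. (2026). Log-Laplace nuggets for fully Bayesian fitting of spatial extremes models to threshold exceedances. arXiv:2604.07640.

Wadsworth, J. L. and Tawn, J. A. (2012). Dependence modelling for spatial extremes. *Biometrika* 99.

## Appendix A – Two lemmas

Throughout, $K$ and $\delta$ are positive constants that may change from line to line and do not depend on $y$. Integrals over affine spaces use Euclidean volume, with unit mass in dimension zero. We will use
$$
(x-x')^+\le x^p(x')^{1-p},\qquad x\ge0,\ x'>0,\ p\ge1. \tag{6}
$$

**Lemma 1.** *Let $R=\varphi(Z)$ be a Brown–Resnick vector on a finite set containing the point $o$. Let $\hat V$ have the law of $V/V(o)$ under the probability measure $V(o)\,dP$. There is a version $\nu_x$ of the conditional law of $\Delta=R-R(o)\mathbf 1$ given $R(o)=x$ with the following properties. As $x\to\infty$, $\nu_x$ converges weakly to the law $\nu_\infty$ of $\log\hat V$. Moreover, $\sup_{x>0}\int e^{a|\Delta|}d\nu_x<\infty$ for every $a>0$.*

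*Proof.* We separate the extremal function from the others, as in Dombry and Éyi-Minko (2013). For the functions $f=V^{(n)}/\Gamma_n$, the values $f(o)$ form a Poisson process of intensity $z^{-2}dz$, and the ratios $f/f(o)$ are independent marks distributed as $\hat V$. Given $Z(o)=z$, we therefore have $Z=\max(z\hat V,Z')$, where $Z'$ is the maximum of the Poisson functions with $f(o)<z$.

Put $\bar z=\max(z,1)$. The expected number of functions with $f(o)<\bar z$ and $f(i)>\bar zu$ gives, by (6),
$$
P\{Z'(i)>\bar zu\}\le\bar z^{-1}E\{V(i)/u-V(o)\}^+\le K_p\,\bar z^{-1}u^{-p},\qquad u>0,\ p\ge1.
$$
Thus $Z/z\to\hat V$ in distribution. Since $\varphi(z)-\log z\to0$, the first claim follows.

We have $0<z\varphi'(z)<1$ and $\varphi(1)<1$, so
$$
-|\log\hat V(i)|\le\Delta(i)\le1+\big[\log\max\{\hat V(i),Z'(i)/\bar z\}\big]^+ .
$$
The vector $\log\hat V$ is Gaussian, and $p$ is arbitrary in the preceding tail bound. This proves the second claim. ∎

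The semivariogram $\gamma_4$ is additive in space and time, so its Gaussian increments are linearly dependent on every $2\times2$ grid. The next lemma allows for this singularity.

**Lemma 2.** *The function $\ell_D$ is convex, positively homogeneous and Lipschitz, and it has the following properties.*

*(a) It is differentiable at every $w$ with a positive coordinate. There $\partial_i\ell_D(w)>0$ if $w_i>0$, and $\partial_i\ell_D(w)=0$ otherwise. Consequently, for $F\subset D$ we have $\ell_D(w)\ge\ell_F(w_F)$, with equality exactly when $w_i\le0$ for all $i\notin F$.*

*(b) It is twice continuously differentiable on $(0,\infty)^D$, and its Hessian at $w$ has kernel $\mathbb Rw$.*

*(c) If $i\in F\subset D$, $w_i>0$ and $p\ge1$, then $\ell_D(w)-\ell_F(w_F)\le K_pw_i^{1-p}\sum_{j\notin F}(w_j^+)^p$.*

*Proof.* The opening assertions follow from (1). For (c), bound the difference of the two maxima by $\sum_{j\notin F}\{w_j^+V(j)-w_iV(i)\}^+$ and apply (6).

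For $0<\alpha<2$, finitely many distinct Euclidean points with the metric $\|x-x'\|^{\alpha/2}$ embed isometrically in Euclidean space as affinely independent points (Schoenberg, 1937). Apply this separately to the sites and to the times. We may then take $\epsilon(i)=\beta_i\cdot N$, where $N$ is a standard Gaussian vector and the $\beta_i$ are distinct vertices of a product of two simplices. In particular, each $\beta_i$ is the unique maximizer of some linear function over these vertices, and no three are collinear.

(a) The maximum in (1) is almost surely positive and attained at a single index. Dominated convergence gives $\partial_i\ell_D(w)=0$ for $w_i\le0$. For $w_i>0$ it gives
$$
\partial_i\ell_D(w)=E[V(i);\,N\in\mathcal P_i],\qquad \mathcal P_i=\{N:w_iV(i)\ge w_jV(j)\text{ for all }j\}.
$$
The polyhedron $\mathcal P_i$ has nonempty interior because $\beta_i$ is a vertex, so this derivative is positive. A convex function that has all its partial derivatives at a point is differentiable there.

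(b) A Gaussian change of measure gives
$$
\partial_i\ell_D(w)=P\{U_j\le\log(w_i/w_j)+\gamma_4(i,j)\text{ for all }j\ne i\},\qquad U_j=(\beta_j-\beta_i)\cdot N .
$$
The $j$th partial derivative of the distribution function of $U$ is the density of $U_j$ times the conditional probability of the other inequalities. This derivative is continuous. Indeed, no three vertices are collinear, so every other coordinate has positive variance given $U_j$. Hence $\ell_D$ is twice continuously differentiable.

Its Hessian $H$ satisfies $H_{ij}\le0$ for $i\ne j$, with strict inequality when $\mathcal P_i$ and $\mathcal P_j$ meet in codimension one. These pairs form a connected graph, since a generic segment between the interiors of two cells avoids all faces of higher codimension. Homogeneity gives $Hw=0$, and therefore
$$
z^\top Hz=\sum_{i<j}(-H_{ij})w_iw_j(z_i/w_i-z_j/w_j)^2 .
$$
This vanishes only for $z\in\mathbb Rw$. ∎

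The graph argument in (b) is familiar from semi-discrete optimal transport (Kitagawa et al., 2019).

## Appendix B – Proof of Theorem 2

We drop the subscript $D$ from $\Psi$, $\Lambda$, $M$ and $g$. Let $R_b$ be the component vector on block $b$ and $V_b$ its spectral vector. Choose a point $o_b\in b$ and set
$$
r_b=\lambda_bR_b(o_b),\qquad \xi=\sum_b\lambda_b\{R_b-R_b(o_b)\mathbf 1\},
$$
where each summand is extended by zero outside its block. Then $X=Ar+\xi+\lambda_4R_4$ on $D$, and the $r_b$ are independent exponential variables with rates $c_b$. Writing $P_r$ and $E_r$ for conditioning on $r$, we have
$$
p_D(y)=\Big(\prod_bc_b\Big)\int_{r\ge0}f_y(r)\,dr,\qquad f_y(r)=e^{-c\cdot r}P_r(X>y\mathbf 1). \tag{7}
$$

If $\lambda_4>0$, then $P_r(X>y\mathbf 1)=E_r\exp\{-g(y\mathbf 1-Ar-\xi)\}$. Since $g$ is Lipschitz, Lemma 1 and Jensen's inequality give
$$
K^{-1}e^{-y\Psi(r/y)}\le f_y(r)\le Ke^{-y\Psi(r/y)}. \tag{8}
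$$

If $\lambda_4=0$, we are in Case 1 and need only the upper bound. It holds with $\Psi$ computed from any positive value in place of $\lambda_4$, because this replacement increases $X$. A value below $\lambda_{\max}/|D|$ leaves $\Lambda$ and $M$ unchanged. Indeed, a residual $w$ with largest coordinate $x>0$ has $\ell_D(w)\ge x$, and blocks can remove it at cost at most $|D|x/\lambda_{\max}$. When $\lambda_4=0$ we use this modified $\Psi$ in (8) and (9).

### Case 1: $Ar\ge\mathbf 1$ on $M$

Here $M=\{r\ge0:Ar\ge\mathbf 1,\ c\cdot r=\Lambda\}$ is a polytope. Let $m$ be its dimension and $L$ the linear space parallel to its affine hull.

**Growth of the cost.** We claim that $M$ is a set of weak sharp minima in the sense of Burke and Ferris (1993):
$$
\Psi(r)-\Lambda\ge\delta\operatorname{dist}(r,M),\qquad r\ge0. \tag{9}
$$
Suppose instead that $\{\Psi(r_l)-\Lambda\}/\operatorname{dist}(r_l,M)\to0$ along some sequence. Let $\pi_l$ be the projection of $r_l$ on $M$, and put $u_l=(r_l-\pi_l)/|r_l-\pi_l|$. Along a subsequence, $u_l\to u$ and the same constraints are active at every $\pi_l$. The unit vector $u$ is then normal to $M$ at these points, and $u_b\ge0$ whenever $(\pi_l)_b=0$.

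Let $G=\{i:(A\pi_l)_i=1\}$ and $\psi(x)=c\cdot x+g_G\{-(Ax)_G\}$. For each $x$ and all sufficiently small $a>0$,
$$
\Psi(\pi_l+ax)=\Lambda+a\psi(x).
$$
Convexity gives $\psi(u_l)\le\{\Psi(r_l)-\Lambda\}/|r_l-\pi_l|$, so $\psi(u)\le0$. Hence $\pi_l+au\in M$ for small $a>0$. This contradicts the normality of $u$ and proves (9).

**Domination.** Write $r=yu+z$, with $u\in\operatorname{aff}M$ and $z\in L^\perp$. Then $dr=y^m\,du\,dz$ and $c\cdot u=\Lambda$. By (8) and (9), for $y\ge1$,
$$
e^{\Lambda y}f_y(yu+z)\,1\{yu+z\ge0\}\le K\exp[-\delta\{\operatorname{dist}(u,M)+|z|\}],
$$
and the right side is integrable. The left side tends to zero if $u\notin M$.

**Limit.** Let $B_0$ be the set of blocks with $r_b=0$ throughout $M$, and $D_0$ the set of points with $(Ar)_i=1$ throughout $M$. For $u$ in the relative interior of $M$, we have $u_b>0$ outside $B_0$ and $(Au)_i>1$ outside $D_0$. Up to a null set, the constraint $r\ge0$ thus becomes
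$$
z\in\mathcal C=\{z\in L^\perp:z_b>0\text{ for }b\in B_0\}.
$$
This cone is open in $L^\perp$. It is nonempty because the coordinate vectors indexed by $B_0$ lie in $L^\perp$.

By Lemma 1, $\xi$ converges in law to a vector $\xi^z$, built from $\nu_{z_b/\lambda_b}$ for $b\in B_0$ and from $\nu_\infty$ for the other blocks. The integrand therefore converges to $e^{-c\cdot z}\Pi(z)$, where
$$
\Pi(z)=P\{(Az+\xi^z+\lambda_4R_4)_i>0\text{ for all }i\in D_0\},
$$
provided that none of these coordinates has an atom at zero.

To check this condition, let $\zeta$ be the vector $c$ with its $B_0$ coordinates replaced by zero. Then $\zeta\in L^\perp$. Every coordinate of $A\zeta$ is positive, since every point lies in a block outside $B_0$. Moving $z$ along $\zeta$ does not change the law of $\xi^z$. On each line in this direction, the condition therefore fails at only countably many points, and $\Pi(z+a\zeta)\to1$ as $a\to\infty$. Dominated convergence now gives $p_D(y)\sim C_Dy^me^{-\Lambda y}$, with
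$$
C_D=\Big(\prod_bc_b\Big)\operatorname{vol}_m(M)\int_{\mathcal C}e^{-c\cdot z}\,\Pi(z)\,dz\in(0,\infty). \tag{10}
$$

### Case 2: $w^*$ has a positive coordinate

Now $\lambda_4>0$. By Lemma 2(a), $\theta$ is positive on $F$ and zero elsewhere. Put
$$
\sigma=c-A^\top\theta,\qquad h(w)=g(w)-\theta\cdot w .
$$
Convexity and homogeneity give $h\ge0$ and $h(w^*)=0$. The first-order conditions at $r^*$ are $\sigma\ge0$ and $\sigma\cdot r^*=0$. It follows that $\Lambda=\theta\cdot\mathbf 1$ and
$$
\Psi(r)-\Lambda=\sigma\cdot r+h(\mathbf 1-Ar). \tag{11}
$$
Let $B_1=\{b:\sigma_b=0\}$ be the set of $n$ saturated blocks. We write $r=r'+r''$, with $r'$ supported on $B_1$ and $r''$ on the other blocks.

**Growth of the cost.** Let $v=w_F^*$ and $h_F(w)=g_F(w)-\theta_F\cdot w$ on $\mathbb R^F$. Then $h(w)\ge h_F(w_F)\ge0$. By Lemma 2(b), the Hessian $H$ of $h_F$ at $v$ is positive definite on $v^\perp$.

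The zero set of $h_F$ is a convex cone containing $v$. It contains no point outside $\mathbb Rv$, since $h_F$ would then vanish on a segment from $v$ to that point. As $h_F(-v)=\theta_F\cdot v>0$, the zero set is the ray $\mathbb R_+v$. Taylor's formula near $v/|v|$, compactness of the rest of the unit sphere, and homogeneity give
$$
h_F(w)\ge\delta\operatorname{dist}(w,\mathbb R_+v)^2/|w|,\qquad w\ne0. \tag{12}
$$

Identity (11) also holds for $\Psi_F$, with $h_F$ in place of $h$. Together with Lemma 2(a), this shows that
$$
M_F=\{x\in\mathbb R_+^{B_1}:(\mathbf 1-Ax)_F\in\mathbb R_+v\},\qquad M=\{x\in M_F:(Ax)_i\ge1\text{ for }i\notin F\}. \tag{13}
$$
Both sets are polytopes. Define the affine function $\rho$ on $M_F$ by $(\mathbf 1-Ax)_F=\rho(x)v$, so that $\rho\ge0$ and $\rho(r^*)=1$.

Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. For $x\in\mathbb R_+^{B_1}$ and $d=\operatorname{dist}(x,M_F)$, it gives $d\le K\operatorname{dist}\{(\mathbf 1-Ax)_F,\mathbb R_+v\}$. Since $|\mathbf 1-Ax|\le K(1+d)$, inequality (12) yields
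$$
h(\mathbf 1-Ax)\ge\delta d^2/(1+d).
$$

**Domination.** Let $m=\dim M_F$. Let $L$ be the linear space parallel to $\operatorname{aff}M_F$, and $L^\perp$ its orthogonal complement in $\mathbb R^{B_1}$. Substitute
$$
r'=yu+\sqrt y\,z,\qquad u\in\operatorname{aff}M_F,\quad z\in L^\perp .
$$
The Jacobian is $y^{m+(n-m)/2}=y^{\kappa_D}$.

Because $h$ is nonnegative and Lipschitz, $h(w-Ar'')\ge a\,h(w)-aK|r''|$ for every $a\in(0,1]$. Choose $a$ so small that $aK|r''|\le\sigma\cdot r''/2$, and put $S^2=y\operatorname{dist}(u,M_F)^2+|z|^2$. For $r\ge0$ and $y\ge1$, (11) then gives
$$
y\{\Psi(r/y)-\Lambda\}\ge\delta|r''|+\frac{\delta S^2}{1+S/\sqrt y}\ge\delta(|r''|+S-1).
$$
By (8), $e^{\Lambda y}f_y(r)$ is at most $K\exp[-\delta\{|r''|+|z|+\operatorname{dist}(u,M_F)\}]$, which is integrable.

**Limit.** If $u\notin M$, then either $u$ has a negative coordinate or $\Psi(u)>\Lambda$. In both cases the integrand tends to zero. Thus $C_D=0$ when $\dim M<m$.

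Let $B_0$ be the set of saturated blocks that vanish throughout $M_F$, and put $\mathcal C=\{z\in L^\perp:z_b>0\text{ for }b\in B_0\}$. As in Case 1, this cone is open and nonempty. Suppose that $\dim M=m$, and let $u$ lie in the relative interior of $M$. Then $\rho(u)>0$. Up to a null set, the constraint $r'\ge0$ becomes $z\in\mathcal C$, and for such $z$ we have $r_b\to\infty$ for all $b\in B_1$. The definitions of $\sigma$ and $h$ give
$$
e^{\Lambda y}f_y(r)=e^{-\sigma\cdot r''}E_r\exp\big[\theta\cdot\xi-y\,h\{\mathbf 1-Au-y^{-1/2}Az-y^{-1}(Ar''+\xi)\}\big].
$$

For $\xi$ in a bounded set, the coordinates of the argument of $h$ outside $F$ have positive parts $O(y^{-1/2})$. By Lemma 2(c) with $p=3$, replacing $h$ by $h_F$ changes the exponent by $o(1)$. Taylor's formula at $\rho(u)v$ then shows that
$$
y\,h\{\cdots\}\to\frac{Q(z)}{2\rho(u)},\qquad Q(z)=(Az)_F^\top H(Az)_F,
$$
uniformly for bounded $\xi$. Since $h\ge0$, the moment bound in Lemma 1 lets us take this limit inside the expectation.

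The remaining factor $E_re^{\theta\cdot\xi}$ is a product over blocks. For $b\in B_1$ we have $\sum_{i\in b}\lambda_b\theta_i=1$, so by Lemma 1 its factor tends to $E\prod_{i\in b}V_b(i)^{\lambda_b\theta_i}$. For $b\notin B_1$, integrating its factor against $c_be^{-\sigma_br_b}dr_b$ gives $E\exp\{\lambda_b\sum_{i\in b}\theta_iR_b(i)\}$. Dominated convergence and a rescaling of $z$ yield
$$
\begin{aligned}
C_D={}&\prod_{b\notin B_1}E\exp\Big\{\lambda_b\sum_{i\in b}\theta_iR_b(i)\Big\}\ \prod_{b\in B_1}\Big\{c_b\,E\prod_{i\in b}V_b(i)^{\lambda_b\theta_i}\Big\}\\
&\times\int_M\rho(u)^{(n-m)/2}\,du\int_{\mathcal C}e^{-Q(z)/2}\,dz .
\end{aligned} \tag{14}
$$
Every factor is positive, and the product is finite by domination.

**Lower bound when $\dim M<m$.** Fix $a\in(0,1/2)$ and a compact set $M_0$ of positive volume in the relative interior of $M_F$. Restrict the integral to
$$
u\in r^*+y^{-a}(M_0-r^*),\qquad z\in\mathcal C,\quad |z|\le1,\qquad 0\le r''_b\le1 .
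$$
For $b\in B_1\setminus B_0$ we have $yu_b\ge\delta y^{1-a}$, so $r\ge0$ for large $y$.

On $F$, the residual $\mathbf 1-Ar/y$ equals $\rho(u)v+O(y^{-1/2})$, with $\rho(u)\to1$. Outside $F$ its positive part is $O(y^{-a})$. Taylor's formula and Lemma 2(c) with $p>1/a$ show that $y\{\Psi(r/y)-\Lambda\}$ is bounded on this region. By (8),
$$
p_D(y)\ge\delta\,y^{\kappa_D-am}e^{-\Lambda y}.
$$
Since $a$ is arbitrarily small, this completes the proof of (5).

### Conditions (i) and (ii)

It suffices to show that $M=M_F$ in Case 2.

(i) Write $w^*_{st}=1-r_0^*-r_s^*-r_t^*$, where $r_0^*$, $r_s^*$ and $r_t^*$ are the coordinates of the global, site and time blocks, taken as zero for dropped blocks. We have $r_0^*<1$ because $F$ is nonempty. A block with $r_b^*>0$ is saturated, and so contains a point of $F$.

In one of the grids, choose $s_0$ minimizing $r_s^*$ and $t_0$ minimizing $r_t^*$. This grid meets $F$: either one of its site or time coordinates is positive, or all its residuals equal $1-r_0^*$. Hence $(s_0,t_0)\in F$.

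If $r_s^*>0$, then some $(s,t)$ lies in $F$, and so does $(s,t_0)$. If $r_s^*=0$, then $w^*_{st_0}=w^*_{s_0t_0}>0$. Thus $F$ contains every $(s,t_0)$ in the grid, and likewise every $(s_0,t)$.

Any residual $w=\mathbf 1-Ax$ satisfies $w_{st}=w_{st_0}+w_{s_0t}-w_{s_0t_0}$. Therefore $w_F=\rho\,w_F^*$ implies $w=\rho\,w^*$ on all of $D$, and (13) gives $M=M_F$.

(ii) We may assume that all weights are positive and that $\lambda_2/\lambda_3$ is irrational. For each nonempty $G\subset D$, the value $\lambda_4\Lambda_G$ is a concave function of $(\lambda_4/\lambda_k)_{k\le3}$. For almost all weights, these finitely many functions are all differentiable.

For any minimizer, the three totals of $r_b$ over the blocks of components 1, 2 and 3 form a supergradient. At a point of differentiability, these totals are therefore constant on $M_F$. The global coordinate and $c\cdot r$ are then constant as well. So is $\rho(r)$, because $\Lambda=c\cdot r+\rho(r)g_F(v)$.

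The difference $x$ of two elements of $M_F$ thus satisfies $x_s+x_t=0$ for all $(s,t)\in F$. Regard $F$ as the edge set of a bipartite graph on sites and times. If $x\ne0$, then $x$ is nonzero at every vertex of some connected component, so all site and time blocks of that component are saturated. Suppose that it has $n_S$ sites and $n_T$ times. Summing $\theta$ over its edges in two ways gives $n_S/\lambda_3=n_T/\lambda_2$, which contradicts irrationality. Hence $M_F=\{r^*\}=M$. ∎

## Appendix C – Proofs of Theorems 1 and 3 and Corollary 1

### Proof of Theorem 1

Let $D^+=D\cup\{j\}$ and $G\in\{D,D^+\}$. Each component in $I$ with positive weight has the single block $G$. Suppose that these blocks receive a total amount $x$. Their least cost is $x/\lambda_I$, attained by using only the components in $J$. By homogeneity, the least remaining cost is $(1-x)\Lambda_G^-$ if $x<1$, and zero otherwise. Consequently
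$$
\Lambda_G=\min(1/\lambda_I,\Lambda_G^-).
$$
If $\Lambda_G^->1/\lambda_I$, then $M_G$ is the simplex $\Sigma$ of nonnegative vectors supported on $J$ with sum one.

We next show that $\Lambda_{D^+}^->\Lambda_D^-$ unless both are infinite. In each of the positions (a)–(c), a block of a component outside $I$ that contains $j$ is the singleton $\{j\}$. Take a minimizer for $\Lambda_{D^+}^-$, and delete $j$ and these singletons. If one of them had a positive coordinate, the cost falls strictly. Otherwise the residual at $j$ was one, which forces $\lambda_4>0$, and the cost falls strictly by Lemma 2(a).

*Case $\Lambda_D^-<1/\lambda_I$.* Here $\Lambda_{D^+}>\Lambda_D$, so (5) gives $\chi(j\mid D)=0$.

*Case $\Lambda_D^-=1/\lambda_I$.* Both exponential rates equal $1/\lambda_I$. We have $M_{D^+}=\Sigma$, so $\kappa_{D^+}=|J|-1$. The set $M_D$ contains $\Sigma$ and also a point with $x=0$, which lies outside $\operatorname{aff}\Sigma$. In both cases of Theorem 2 we have $\kappa_D\ge\dim M_D$, and so $\kappa_D\ge|J|$. Again (5) gives $\chi(j\mid D)=0$.

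*Case $\Lambda_D^->1/\lambda_I$.* Now $M_D=M_{D^+}=\Sigma$, so $\chi(j\mid D)=C_{D^+}/C_D>0$. It remains to evaluate (10) for $G$.

Put $a=|J|$. The set $B_0$ consists of all blocks outside $J$, and $D_0=G$. The $J$ coordinates of $z\in L^\perp$ have a common value $x/a$, with volume element $dx/\sqrt a$, and $\operatorname{vol}(\Sigma)=\sqrt a/(a-1)!$. Integrating each $z_b$, $b\in B_0$, against $c_be^{-c_bz_b}$ restores the unconditional law of that block. With
$$
U=\min_{i\in G}\Big\{\lambda_I\sum_{k\in J}\log\hat V_k(i)+\sum_{k\notin J}\lambda_kR_k(i)\Big\},
$$
we obtain
$$
C_G=\frac{\lambda_I^{-a}}{(a-1)!}\int_{\mathbb R}e^{-x/\lambda_I}P(x+U>0)\,dx=\frac{\lambda_I^{1-a}}{(a-1)!}\,Ee^{U/\lambda_I}.
$$
The variable $e^{U/\lambda_I}$ is homogeneous of degree one in each $\hat V_k$. Undoing the changes of measure that define the $\hat V_k$ therefore gives $Ee^{U/\lambda_I}=\mu_G$. This is positive and finite because $C_G$ is. ∎

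### Proof of Theorem 3

Represent $p_{D^+}$ as in (7), using the same variables $r$ as for $D$. Thus $X(j)=a_j(r)+\xi_j+\lambda_4R_4(j)$, where any new singleton blocks are absorbed in $\xi_j$. By Lemma 1, the conditional laws of $\xi_j$ are tight. The new integrand is at most the integrand for $D$, so the substitutions and dominating functions of Appendix B still apply. We need only find its limit for almost every $u$ in the relative interior of $M_D$.

If $a_j(u)<1$, the limit is zero. In Case 1 this holds because $P_r\{X(j)>y\}\to0$. In Case 2, Lemma 2(a) shows that replacing $g_D$ by $g_{D^+}$ adds a positive term of order $y$ to $y\,h\{\cdots\}$.

If $a_j(u)>1$, the residual at $j$ is eventually negative for bounded $\xi$, and the limit is the same as for $D$.

The set where $a_j(u)=1$ is null in $M_D$ unless $a_j=1$ throughout $M_D$. Suppose the latter. In Case 2 the limit is again unchanged, by Lemma 2(c). In Case 1 the point $j$ is added to $D_0$. Since $j$ joins a block outside $B_0$, the argument with $\zeta$ again gives convergence almost everywhere and a positive integral.

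Hence $y^{-\kappa_D}e^{\Lambda_Dy}p_{D^+}(y)$ converges. Its limit is positive exactly when the convex set $\{u\in M_D:a_j(u)\ge1\}$ has positive volume in $M_D$, and it equals $C_D$ if $a_j>1$ on $M_D$. Dividing by $C_D>0$ proves the theorem. ∎

### Proof of Corollary 1

Let $D$ be the pair. Put $\Lambda=\min_kd_k/\lambda_k$ and $\theta=(\Lambda/2,\Lambda/2)$. Then
$$
\Psi_D(r)-\Lambda=(c-A^\top\theta)\cdot r+\{g_D(w)-\theta\cdot w\},\qquad w=\mathbf 1-Ar .
$$
The vector $c-A^\top\theta$ is nonnegative, and it vanishes exactly on the $n_1+2n_2$ blocks of the components in $\mathcal K$. Symmetry and convexity give $\ell_D(w)\ge\vartheta(w_1^++w_2^+)/2$, so the term in braces is also nonnegative. Using a single component of $\mathcal K$ attains the cost $\Lambda$. Hence $\Lambda_D=\Lambda$.

If $4\notin\mathcal K$, the term in braces vanishes only at $w=0$, and we are in Case 1. The set $M_D$ consists of the nonnegative solutions of $Ar=\mathbf 1$ in these $n_1+2n_2$ variables. This system has a strictly positive solution. Its rank is one if $n_2=0$ and two otherwise, which gives the first row of the table.

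If $4\in\mathcal K$, we are in Case 2 with $r^*=0$, $F=D$ and $\nabla g_D(\mathbf 1)=\theta$, so $n=n_1+2n_2$. By (13), $M_D$ is defined in these variables by $r\ge0$ and $(Ar)_1=(Ar)_2\le1$. Its dimension is $n$ if $n_2=0$ and $n-1$ otherwise, which gives the second row.

Finally, the marginal distribution is that of a sum of independent exponential variables, $q$ of which have the largest mean. Thus $1-\tau\sim C_0y^{q-1}e^{-y/\lambda_{\max}}$ for some $C_0>0$, and $y\sim-\lambda_{\max}\log(1-\tau)$. Since $\Lambda\lambda_{\max}=1/\eta$, Theorem 2 gives
$$
\chi_\tau\sim\frac{C_D\,y^\kappa}{1-\tau}\Big(\frac{1-\tau}{C_0\,y^{q-1}}\Big)^{1/\eta},
$$
which is the stated equivalent. ∎
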